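\documentclass[11pt, a4paper, notitlepage]{article}

\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{exam}{Example}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sj}{\mathbb{S}^j}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Stable Efficient Estimation under Equality Constraints\\ and the Homotopy of the Constraint Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Efficient estimators that satisfy an equality constraint are usually obtained by projection, and a single observation can make them jump. We show that the topology of the constraint set decides whether this can be avoided. Let this set be compact and connected, and let its first nontrivial homotopy group be the $j$th. Consider a regular (semi)parametric model with a uniformly efficient estimator. Among the estimators that satisfy the constraint and that no single observation can move by more than a small number $\beta$, the minimax $p$th power risk has exact order $n^{-p/2}+\min\{1,(\beta\sqrt n)^{-j}\}$. The information bound can be attained in mean square, uniformly and with $\beta\to0$, if and only if the first two homotopy groups vanish. With external randomization it can be attained if and only if the constraint set is simply connected. The lower bounds rest on a selection theorem for product measures.
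\end{abstract}

\section{Introduction}\label{I}

We observe a random sample $X_1,\dots,X_n$ from an unknown member of a regular semiparametric model ${\cal P}=\{P_{\theta,G}:\theta\in\Theta,\ G\in{\cal G}\}$ on an arbitrary measurable space $({\cal X},{\cal A})$. Here $\Theta\subset\R^k$ is open and $G$ is a nuisance parameter. It is known that $S(\theta)=0$, where $S:\Theta\to\R^d$, $d<k$, has a continuous Jacobian $\dot S$ of rank $d$. The constraint set and the constrained model are
\begin{equation}\label{submodel}
M=\{\theta\in\Theta: S(\theta)=0\},\qquad {\cal Q}=\{P_{\theta,G}:\theta\in M,\ G\in{\cal G}\}.
\end{equation}
We call an estimator \emph{feasible} if all its values lie in $M$.

\cite{KS16} start from an estimator $\hat\theta_n$ that is efficient within $\cal P$ and a consistent estimator $\hat I_n$ of the efficient information $I$. With $S$ and $\dot S$ evaluated at $\hat\theta_n$ they put
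\begin{equation}\label{KS}
\theta_n^*=\hat\theta_n-\hat I_n^{-1}\dot S^T(\dot S\hat I_n^{-1}\dot S^T)^{-1}S,\qquad
\tilde\theta_n=\argmin_{\zeta\in M}|\zeta-\theta_n^*|,
\end{equation}
and they prove that the feasible estimator $T_n=\tilde\theta_n$ satisfies
\begin{equation}\label{efficient}
\sqrt n\,(T_n-\theta)-\frac1{\sqrt n}\sum_{i=1}^n\tilde\ell_P(X_i)\rightarrow_P0,\qquad P=P_{\theta,G}\in{\cal Q}.
\end{equation}
Here $\tilde\ell_P$ is the efficient influence function within $\cal Q$. Its covariance matrix is the information bound $\Sigma_P=I^{-1}-I^{-1}\dot S^T(\dot SI^{-1}\dot S^T)^{-1}\dot SI^{-1}$.

Unlike the method of \cite{KS15}, this one needs no global parametrization of $M$. The authors illustrate the point with a normal mean on the unit circle, and it appears that the topology of $M$ has dropped out of the problem. However, with identity covariance their estimator on the circle is $\bar X_n/|\bar X_n|$, which one observation can send to the antipode, no matter how large $n$ is. We ask for which constraints such jumps can be removed without loss of efficiency.

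The \emph{sensitivity} of an estimator $T:{\cal X}^n\to\R^k$ is
\begin{equation}\label{sensitivity}
\Delta(T)=\sup\{|T(x)-T(y)|: x,y\in{\cal X}^n\text{ differ in one coordinate}\}.
\end{equation}
This is the global sensitivity of \cite{DMNS06}; cf.\ the uniform stability of \cite{BE02}. A \emph{randomized} estimator also depends on an independent random seed, and the supremum in \eqref{sensitivity} is then taken over the seed as well, with the same seed for $x$ and $y$. Estimators are nonrandomized unless stated otherwise.

We call $T_n$ \emph{efficient of order} $p\ge0$ if \eqref{efficient} holds uniformly over $\cal Q$ and
\begin{equation}\label{UI}
\lim_{t\to\infty}\limsup_{n\to\infty}\sup_{P\in{\cal Q}}E_P\left[\,|\sqrt n(T_n-\theta)|^p\,;\ \sqrt n|T_n-\theta|>t\,\right]=0.
\end{equation}
Our conditions are as follows.
\begin{itemize}
\item[(A)] $M$ is nonempty, compact and connected. For some $G_0\in{\cal G}$ the map $\theta\mapsto P_{\theta,G_0}$ is Lipschitz on $M$ in Hellinger distance.
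\item[(B)] $\tilde\theta_n$ satisfies \eqref{efficient} uniformly over $\cal Q$, the variables $|\tilde\ell_P|^2$ are uniformly integrable under $P\in\cal Q$, and the trace of $\Sigma_P$ is bounded away from 0.
\end{itemize}
For compact $M$ the second part of (A) follows from regularity; see Section 2.1 of \cite{BKRW93}. Condition (B) is the uniform version of the conclusion of \cite{KS16}, and may require restricting $\cal G$ to a compact subset. It asks for neither moments nor stability of $\tilde\theta_n$, and our lower bounds do not use it. Under (B), order 2 means that in addition to uniform efficiency $nE_P(T_n-\theta)(T_n-\theta)^T$ converges uniformly to $\Sigma_P$.

The answer depends on the constraint through the integer
\begin{equation}\label{j}
j=\min\{i\ge1:\pi_i(M)\ne0\},
\end{equation}
the smallest dimension of a sphere in $M$ that cannot be contracted within $M$. As $M$ is a closed manifold of dimension $k-d$, the Hurewicz theorem gives $j\le k-d$. We shall prove that \emph{a feasible estimator with vanishing sensitivity can be efficient of order $p$ if and only if $p<j$, and a randomized one if and only if $p<2j$.} Theorem \ref{main} gives the full trade-off between sensitivity and risk.

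The closest earlier work is that of \cite{CLB26}, who study minimax risk under a bound on \eqref{sensitivity}. Their general lower bound compares two distributions and does not use feasibility. \cite{IKMS26} study a sensitivity measured at a random sample, for estimation of a mean. No argument that ignores feasibility can give our rates, since by Lemma \ref{pilot} infeasible estimators attain the parametric rate with sensitivity $O(n^{-1/2})$. \cite{HEH24} show that Fr\'echet means cannot be estimated uniformly near distributions whose mean is not unique. In our model uniformly efficient estimators do exist.

Qualitative obstructions to continuous maps into manifolds are well known; see \cite{Eckmann54} for means and \cite{HF18} for encoders. For autoencoders, \cite{KvS24} show that the obstruction can be confined to a set of arbitrarily small measure if the maps may be arbitrarily steep. We know of no earlier result in which homotopy groups determine a minimax rate or the attainability of an information bound.

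Our main tool, Theorem \ref{selection}, is in the spirit of the waist inequalities of \cite{Gromov03} and \cite{Klartag17}. Those concern spheres, Gaussian measures and convex bodies, whereas we need arbitrary product spaces with the Hamming distance. The proof borrows three ideas from the calculus of variations: the Morse index bound for min-max points \citep{LS88}, the variation of a min-max value with a parameter \citep{Struwe88}, and the scaling in the monotonicity formula of \cite{Huisken90}.

Section \ref{LB} contains the lower bounds. Section \ref{SE} states the main result and constructs estimators that attain these bounds. Examples follow in Section \ref{E} and conclusions in Section \ref{C}. A deformation lemma is proved in Appendix \ref{DL}.

\section{Lower Bounds and Product Measures}\label{LB}

A compact $C^1$ submanifold is a $C^1$ retract of a neighborhood \citep[3.1.20]{Federer69}. So we may fix $\eps>0$ and a retraction $\Pi$ of
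\[
M^{2\eps}=\{v\in\R^k:\operatorname{dist}(v,M)\le2\eps\}
\]
onto $M$, with Lipschitz constant $L\ge1$. Put
\begin{equation}\label{beta0}
\beta_0=\eps/\sqrt{2j+1}.
\end{equation}
We also fix a map $f$ from the unit sphere $\Sj$ to $M$ that is not null-homotopic. By smoothing and retracting we take $f$ Lipschitz. Because of $\Pi$, the map $f$ is not null-homotopic within $M^{2\eps}$ either. The letters $c$ and $C$ denote positive constants that may change from line to line but do not depend on $n$, $\beta$ or $P$.

The plan is to replace the law of the sample under $f(s)$, continuously in $s$, by a product measure under which few observations are random. A stable estimator is almost constant under such a measure. If it were also accurate, its mean would provide a contraction of $f$.

Let $\Omega$ be a finite set. For a product probability measure $\mu=\mu_1\otimes\dots\otimes\mu_n$ on $\Omega^n$ let
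\begin{equation}\label{V}
V(\mu)=\sum_{i=1}^n\Big(1-\sum_{a\in\Omega}\mu_i(a)^2\Big)
\end{equation}
be the expected number of coordinates in which two independent draws from $\mu$ differ. Let $L_2^0(\mu_i)$ be the space of mean zero functions on the support of $\mu_i$. For $h=(h_1,\dots,h_n)$ near 0 in the Hilbert space $\bigoplus_iL_2^0(\mu_i)$ write $\mu^h=\bigotimes_i(1+h_i)\mu_i$. The \emph{index} of a critical point is the number of negative eigenvalues of the Hessian there.

\begin{lem}\label{index}
Let $w:\Omega^n\to[0,\infty)$, $F(\mu)=\int w\,d\mu$, and $\lambda>0$. If $h=0$ is a critical point of $h\mapsto F(\mu^h)+\lambda V(\mu^h)$ with index at most $j$, then
\begin{equation}\label{indexbound}
\lambda\,(V(\mu)-2j)\le\tfrac j2F(\mu).
\end{equation}
\end{lem}

\begin{proof}
Let $w_i(a)$ be the conditional mean of $w$ under $\mu$ given $x_i=a$. The function in the lemma is a polynomial in $h$ with linear part
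\[
\sum_i\sum_a\mu_i(a)h_i(a)\,\big(w_i(a)-2\lambda\mu_i(a)\big).
\]
Since this vanishes, $w_i(a)-2\lambda\mu_i(a)$ is constant on the support of $\mu_i$. Its mean is at most $F(\mu)$, and hence $w_i(a)\le F(\mu)+2\lambda$ on this support. The quadratic part is
\begin{equation}\label{Q}
Q(h)=\sum_{i<l}\int w(x)h_i(x_i)h_l(x_l)\,d\mu(x)-\lambda\sum_i\sum_a\mu_i(a)^2h_i(a)^2.
\end{equation}
The first sum equals $\frac12\int w\,(\sum_ih_i)^2d\mu-\frac12\sum_i\int w_ih_i^2\,d\mu_i$. Using $w\ge0$, the bound on $w_i$, and $\mu_i(a)\le1$ we obtain
\begin{equation}\label{eigen}
Q(h)\ge-\left(\tfrac12F(\mu)+2\lambda\right)\|h\|^2.
\end{equation}

The first sum in \eqref{Q} vanishes on each summand $L_2^0(\mu_i)$, so it has trace 0. An orthonormal basis $(e_r)$ of $L_2^0(\mu_i)$ satisfies $\sum_re_r(a)^2=1/\mu_i(a)-1$. Therefore the trace of $Q$ equals
\[
-\lambda\sum_i\sum_a\big(\mu_i(a)-\mu_i(a)^2\big)=-\lambda V(\mu).
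\]
At most $j$ eigenvalues are negative, and each is bounded below as in \eqref{eigen}. Thus $\lambda V(\mu)\le j(\frac12F(\mu)+2\lambda)$.
\end{proof}

\begin{thm}\label{selection}
Let $w:\Sj\times\Omega^n\to[0,\infty)$ be continuous and let $b>0$. Suppose that $\mu_s$, $s\in\Sj$, is a continuous family of product probability measures on $\Omega^n$ with $\int w(s,\cdot)\,d\mu_s\le b$ for all $s$. Then for every $\tau\ge2j+1$ there is a continuous family $\nu_s$ of product probability measures with
\begin{equation}\label{selected}
V(\nu_s)\le3\tau,\qquad\int w(s,\cdot)\,d\nu_s\le3b\max\{1,n/\tau\}^{j/2},\qquad s\in\Sj.
\end{equation}
\end{thm}

\begin{proof}
For $\tau\ge n$ take $\nu_s=\mu_s$. Let $\tau<n$. Choose $w'$, smooth in $s$, with $w\le w'\le w+b/n$. Let $N$ be the product of $n$ copies of the unit sphere of $\R^\Omega$. A point $u\in N$ defines the product measure $\mu[u]$ whose $i$th factor has masses $u_i(a)^2$. On $[\tau,n]\times\Sj\times N$ consider the smooth function
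\begin{equation}\label{H}
H(t,s,u)=F_{t,s}(\mu[u])+\frac{V(\mu[u])-2j-1}{t},\qquad
F_{t,s}(\mu)=\frac1b\Big(\frac tn\Big)^{j/2}\int w'(s,\cdot)\,d\mu.
\end{equation}

Let $u$ be a critical point of $H(t,s,\cdot)$ with index at most $j$, and put $\mu=\mu[u]$. The map $h\mapsto(u_i\sqrt{1+h_i})_{i\le n}\in N$ is smooth near 0 and produces the measure $\mu^h$. Composition with a smooth map preserves criticality and cannot raise the index. So Lemma \ref{index} applies with $\lambda=1/t$ and gives
\[
t\,\partial_tH(t,s,u)=\frac j2F_{t,s}(\mu)-\frac{V(\mu)-2j}t+\frac1t>0.
\]
By Lemma \ref{deformation}, the value $\inf_\sigma\max_sH(t,s,\sigma(s))$, with the infimum over continuous $\sigma:\Sj\to N$, is nondecreasing in $t$. At $t=n$ the square roots of the factors of $\mu_s$ show that it is at most $1+1/n+(n-2j-1)/n<2$. Hence there is a continuous $\sigma$ with $H(\tau,s,\sigma(s))<2$ for all $s$. As $\tau\ge2j+1$, the measures $\nu_s=\mu[\sigma(s)]$ satisfy $F_{\tau,s}(\nu_s)+V(\nu_s)/\tau<3$, which implies \eqref{selected}.
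\end{proof}

The constants in \eqref{selected} do not depend on $\Omega$. This allows us to treat arbitrary sample spaces.

\begin{thm}\label{lower}
Assume {\rm(A)} and let $0<\beta\le\beta_0$.
\begin{itemize}
\item[\rm(i)] For every $n$ and every feasible estimator $T$ with $\Delta(T)\le\beta$,
\begin{equation}\label{lower1}
\sup_{\theta\in M}E_{\theta,G_0}\big(|T-\theta|-\eps\big)_+\ \ge\ \frac\eps3\min\Big\{1,\frac{\eps}{\beta\sqrt n}\Big\}^j.
\end{equation}
\item[\rm(ii)] For all large $n$, all $\beta\in[1/n,\beta_0]$, and every feasible randomized estimator $T$ with $\Delta(T)\le\beta$,
\begin{equation}\label{lower2}
\sup_{\theta\in M}E_{\theta,G_0}\big(|T-\theta|-\eps/2\big)_+\ \ge\ c\,(\beta n)^{-j}.
\end{equation}
\end{itemize}
\end{thm}

\begin{proof}
(i) Let $b$ be the right hand side of \eqref{lower1} and put $w(s,x)=(|T(x)-f(s)|-\eps)_+$. We show that
\begin{equation}\label{general}
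\max_{s\in\Sj}\int w(s,\cdot)\,dR_s^n\ge b
\end{equation}
for \emph{every} family $R_s$ of probability measures on $\cal X$ that is continuous in total variation. The choice $R_s=P_{f(s),G_0}$ then gives (i).

Suppose that the maximum is less than $b$. We first pass to a finite sample space. The strict inequality persists if $R_s$ is replaced by $\sum_l\chi_l(s)R_{s_l}$, where $(\chi_l)$ is a sufficiently fine finite partition of unity and $s_l$ lies in the support of $\chi_l$. Next replace the $R_{s_l}$ by the empirical measures of independent samples of size $m$ from them. For fixed $s$ the new integral is a finite combination of $V$-statistics with bounded kernel, so it converges in probability to the old one as $m\to\infty$. The integrals are equicontinuous in $s$, so the convergence is uniform. Thus there are a finite set $\Omega\subset\cal X$ and a continuous family $\mu_s$ of product measures on $\Omega^n$ with $\int w(s,\cdot)\,d\mu_s\le b$.

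Apply Theorem \ref{selection} with $\tau=\eps^2/\beta^2\ge2j+1$. We obtain $\nu_s$ with $V(\nu_s)\le3\tau$ and $\int w(s,\cdot)\,d\nu_s\le\eps$. Write $\bar T(\nu)=\int T\,d\nu$. Then $|\bar T(\nu_s)-f(s)|\le2\eps$, so line segments give a homotopy within $M^{2\eps}$ from $f$ to $s\mapsto\bar T(\nu_s)$.

For every product measure $\nu$ on $\Omega^n$, feasibility and the Efron--Stein inequality \citep[Theorem 3.1]{BLM13} yield
\begin{equation}\label{ES}
\operatorname{dist}(\bar T(\nu),M)^2\le\int|T-\bar T(\nu)|^2d\nu\le\tfrac12\beta^2V(\nu).
\end{equation}
Fix $a\in\Omega$. Move the first factor of $\nu_s$ linearly to the point mass at $a$, then the second factor, and so on. Throughout this homotopy $V\le3\tau+1\le4\tau$, so by \eqref{ES} the mean $\bar T$ stays in $M^{2\eps}$. At the end it equals $T(a,\dots,a)$ for all $s$. Hence $f$ is null-homotopic within $M^{2\eps}$, a contradiction.

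(ii) For nonrandomized $T$ let $r(s)=E_{f(s),G_0}(|T-f(s)|-\eps/2)_+$, and let $\bar r$ be the average of $r$ over $\Sj$. By conditioning on the seed it suffices to prove $\bar r\ge c(\beta n)^{-j}$.

First let $\beta\le n^{-1/2}$. By \eqref{general} we have $\max r\ge c$. Coupling the samples coordinate by coordinate and using (A), we see that $r$ has Lipschitz constant at most $C(\beta n+1)\le2C\beta n$. So $r$ is bounded away from 0 on a cap with radius of order $1/(\beta n)$, and the claim follows.

Now let $\beta>n^{-1/2}$. Cover $\Sj$ by finitely many open caps $B_l$ of radius $n^{-1/2}$ such that each point lies in at most $C$ caps, and take a subordinate partition of unity $(\chi_l)$. Each $B_l$ contains a point $s_l$ with $r(s_l)\le Cn^{j/2}\bar r$. Let $\gamma$ be the average of the measures $P_{f(s_l),G_0}$, and let $p_l$ be their densities with respect to $\gamma$. For $0<\eta<1$ put $q_l=(1-\eta)p_l+\eta$, and define $R_s$ by
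\[
\frac{dR_s}{d\gamma}=\frac1{Z(s)}\prod_lq_l^{\chi_l(s)},\qquad Z(s)=\int\prod_lq_l^{\chi_l(s)}d\gamma.
\]
The $q_l$ are bounded away from 0 and $\infty$, so $R_s$ is continuous in total variation.

For numbers in an interval $[x,y]\subset(0,\infty)$, a weighted arithmetic mean exceeds the corresponding geometric mean by at most $(\sqrt y-\sqrt x)^2$. Indeed, the difference is convex in the numbers, so we may assume that they equal $x$ or $y$, with total weights $\chi$ and $1-\chi$. Adding the nonnegative difference for the interchanged weights gives $x+y-x^\chi y^{1-\chi}-x^{1-\chi}y^\chi\le x+y-2\sqrt{xy}$. By (A) it follows that
\[
1-Z(s)\le\sum_{l,l'\,:\,s\in B_l\cap B_{l'}}\int(\sqrt{q_l}-\sqrt{q_{l'}})^2d\gamma\le\frac Cn,
\]
so $Z(s)^n\ge c$ for large $n$. Also for large $n$, we have $|f(s)-f(s_l)|\le\eps/2$ on $B_l$, and hence $w(s,\cdot)\le(|T-f(s_l)|-\eps/2)_+$ there. H\"older's inequality now gives
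\[
\int w(s,\cdot)\,dR_s^n\le Z(s)^{-n}\prod_l\big(r(s_l)+n\eta\diam M\big)^{\chi_l(s)}\le C\big(n^{j/2}\bar r+n\eta\big).
\]
By \eqref{general} the left hand side is at least $c(\beta\sqrt n)^{-j}$ for some $s$. Letting $\eta\downarrow0$ completes the proof.
\end{proof}

\section{Stable Efficient Estimators}\label{SE}

The bounds of Theorem \ref{lower} turn out to be sharp in order. Together with the matching construction they give our main result.

\begin{thm}\label{main}
Assume {\rm(A)} and {\rm(B)}, and let $j$ and $\beta_0$ be given by \eqref{j} and \eqref{beta0}.
\begin{itemize}
\item[\rm(i)] Let $p>0$. For all large $n$ and all $0<\beta\le\beta_0$,
\begin{equation}\label{rate}
\inf_{\substack{T\ \mathrm{feasible}\\ \Delta(T)\le\beta}}\ \sup_{P\in{\cal Q}}E_P|T-\theta|^p\ \asymp\ n^{-p/2}+\min\left\{1,(\beta\sqrt n)^{-j}\right\},
\end{equation}
with constants that depend on neither $n$ nor $\beta$.
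\item[\rm(ii)] Let $p\ge0$ and $0<\beta_n\le\beta_0$. There exist feasible estimators $T_n$ that are efficient of order $p$ and satisfy $\Delta(T_n)\le\beta_n$ for large $n$, if and only if
\begin{equation}\label{cond1}
n^{p/2}(\beta_n\sqrt n)^{-j}\to0.
\end{equation}
\item[\rm(iii)] Suppose in addition that $\beta_n\sqrt n\to\infty$. Randomized estimators with the properties in {\rm(ii)} exist if and only if
\begin{equation}\label{cond2}
n^{p/2}(\beta_nn)^{-j}\to0.
\end{equation}
\end{itemize}
Whenever they exist, the estimators in {\rm(ii)} and {\rm(iii)} can be chosen equal to $\tilde\theta_n$ with probability tending to 1, uniformly over $\cal Q$.
\end{thm}

\begin{cor}\label{threshold}
Under {\rm(A)} and {\rm(B)}, feasible estimators with $\Delta(T_n)\to0$ that are efficient of order $p$ exist if and only if $p<j$. Randomized ones exist if and only if $p<2j$. For $p=2$ these conditions read $\pi_1(M)=\pi_2(M)=0$ and $\pi_1(M)=0$, respectively.
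\end{cor}

The construction has two steps. The first one stabilizes $\tilde\theta_n$ and ignores feasibility. It uses two devices from private estimation, namely averaging over blocks \citep{Smith11} and repeated clipping \citep{BDKU20}.

Let $[v]_a$ be the projection of $v\in\R^k$ onto the closed ball of radius $a$ about 0. The map $(v,y)\mapsto v+[y-v]_a$ is 1-Lipschitz in each argument. By (B) the matrices $\Sigma_P$ lie in a compact set that does not contain 0, and by Lindeberg's theorem $\sqrt n(\tilde\theta_n-\theta)$ converges in distribution to $Z_P\sim{\cal N}(0,\Sigma_P)$ uniformly over $\cal Q$. All probability bounds in this section are uniform over $\cal Q$ and hold for large $n$.

\begin{lem}\label{pilot}
Under {\rm(A)} and {\rm(B)} the following $\R^k$-valued estimators exist.
\begin{itemize}
\item[\rm(i)] For each fixed $\eta>0$, estimators $\check\theta_n$ with $\Delta(\check\theta_n)\le C/n$ and $P(|\check\theta_n-\theta|>\eta)\le Ce^{-cn}$.
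\item[\rm(ii)] Estimators $\bar\theta_n$ with $\Delta(\bar\theta_n)\le C/\sqrt n$ and $P(\sqrt n|\bar\theta_n-\theta|>t)\le Ce^{-ct^2}$ for all $t>0$.
\item[\rm(iii)] If $\beta_n\sqrt n\to\infty$, estimators $U_n$ with $\Delta(U_n)=o(\beta_n)$ and $P(U_n\ne\tilde\theta_n)\to0$, such that every moment of $\sqrt n|U_n-\theta|$ stays bounded.
\end{itemize}
\end{lem}

\begin{proof}
Put $r_l=2^{-l}\diam M$ and $m_l=4^lm_0$. By uniform tightness we can fix $m_0$ such that $P(|\tilde\theta_{m_l}-\theta|>r_l/4)\le1/24$ for all $l\ge0$. Let $l^*$ be the first index with $m_{l^*}>n$, so that $r_{l^*}\asymp n^{-1/2}$. For $l<l^*$ compute $\tilde\theta_{m_l}$ on $b_l=\lfloor n/m_l\rfloor$ disjoint blocks of the sample, with results $Y_{l,1},\dots,Y_{l,b_l}$. Starting from a fixed $\vartheta_0\in M$ define
\[
\vartheta_{l+1}=\frac1{b_l}\sum_{i=1}^{b_l}\Big(\vartheta_l+[Y_{l,i}-\vartheta_l]_{2r_l}\Big).
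\]
One observation affects at most one block at each level. Hence $\Delta(\vartheta_{l+1})\le\Delta(\vartheta_l)+4r_l/b_l$, and $\Delta(\vartheta_l)\le C2^l/n$.

Suppose $|\vartheta_l-\theta|\le r_l$, as is true for $l=0$. A block with $|Y_{l,i}-\theta|\le r_l/4$ then contributes the term $Y_{l,i}$. Any other block contributes a term within $3r_l$ of $\theta$. So $|\vartheta_{l+1}-\theta|\le r_{l+1}$, unless the other blocks form a fraction larger than $1/12$. By Hoeffding's inequality this has probability at most $e^{-cb_l}$. Summing over the levels we get
\[
P(|\vartheta_l-\theta|>r_l)\le Ce^{-cnr_l^2},\qquad l\le l^*.
\]
For (i) take a fixed $l$ with $r_l\le\eta$. For (ii) take $\bar\theta_n=\vartheta_{l^*}$. Since $|\vartheta_{l^*}-\vartheta_l|\le4r_l$, we have $P(|\bar\theta_n-\theta|>5r_l)\le Ce^{-cnr_l^2}$ for all $l\le l^*$, and $|\bar\theta_n-\theta|\le5r_0$ always. This gives the tail bound.

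For (iii) note that for each fixed $a$
\[
\limsup_{n\to\infty}\sup_PE_P\exp\big(\min\{\sqrt n|\tilde\theta_n-\theta|,a\}\big)\le\sup_PE\,e^{|Z_P|}<\infty.
\]
So these expectations stay bounded along some sequence $a_n\to\infty$, which we may take to be $o(\beta_n\sqrt n)$. Put $U_n=\bar\theta_n+[\tilde\theta_n-\bar\theta_n]_{a_n/\sqrt n}$. Then $\Delta(U_n)\le(C+2a_n)/\sqrt n$ and $P(U_n\ne\tilde\theta_n)\to0$. The moments are bounded because
\[
\sqrt n|U_n-\theta|\le2\sqrt n|\bar\theta_n-\theta|+\min\{\sqrt n|\tilde\theta_n-\theta|,a_n\}.\qedhere
\]
\end{proof}

The second step produces a crude estimator that is both feasible and stable. We push $\check\theta_n$ onto the $(j-1)$-dimensional faces of a cubical grid, as in the Federer--Fleming deformation theorem \citep[4.2]{Federer69}. This fails only if $j$ coordinates are badly placed at the same time.

\begin{lem}\label{anchor}
Assume {\rm(A)} and {\rm(B)}, and let $1/n\le\beta\le1$. There is a feasible estimator $W$ with $\Delta(W)\le C\beta$ and
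\begin{equation}\label{Wbound}
P(|W-\theta|>\eps)\le C(\beta\sqrt n)^{-j}.
\end{equation}
There is a randomized one for which the right hand side is $C(\beta n)^{-j}$.
\end{lem}

\begin{proof}
Put $\eta=\eps/(4L)$ and $\delta=\eta/\sqrt k$. Let $K$ be the union of those closed faces of the grid $\delta\mathbb Z^k$ that have dimension at most $j-1$ and lie in $M^{2\eps}$. Let $B\supset K$ be a large cube made up of grid cells. Since $M$ is $(j-1)$-connected, the restriction of $\Pi$ to $K$ is null-homotopic. By the homotopy extension property \citep[Proposition 0.16]{Hatcher02} it extends to a continuous map $B\to M$. Approximate this extension within $\eta$ by a polynomial map, follow it by $\Pi$, and precede it by the projection of $\R^k$ onto $B$. The result is a Lipschitz map
\[
g:\R^k\to M\quad\text{with}\quad|g-\Pi|\le L\eta\ \text{ on }K.
\]

Let $\alpha=1/(\beta n)\le1$. Define a rounding function by
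\[
\varphi(\delta(m+t))=\delta\big(m+\min\{1,t/\alpha\}\big),\qquad m\in\mathbb Z,\ 0\le t<1.
\]
It has Lipschitz constant $\beta n$, moves points by at most $\delta$, and takes a value in $\delta\mathbb Z$ unless $0<t<\alpha$. We apply it to vectors coordinatewise. Compute $\check\theta$ of Lemma \ref{pilot}(i) from the first half of the sample, and set
\begin{equation}\label{W}
W=g(Y),\qquad Y=\varphi(\check\theta+\delta D).
\end{equation}
Here $D$ is a random vector in $[0,1]^k$, specified below, with $\Delta(D)\le C/n$ and with components that are independent of each other and of $\check\theta$. Then $\Delta(W)\le C\beta$.

Suppose that $|\check\theta-\theta|\le\eta$ and that fewer than $j$ coordinates of $Y$ lie outside $\delta\mathbb Z$. Then $|Y-\theta|\le3\eta$, and $Y$ lies in a face of dimension at most $j-1$ and diameter at most $\eta$. So $Y\in K$, and $|W-\theta|\le L\eta+3L\eta=\eps$. Given $\check\theta$, the $i$th coordinate of $Y$ lies outside $\delta\mathbb Z$ only if $D_i$ falls in one of two intervals of length $\alpha$. If $\kappa$ bounds the probability of every such interval, then
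\begin{equation}\label{kappa}
P(|W-\theta|>\eps)\le Ce^{-cn}+\binom kj(2\kappa)^j.
\end{equation}
In the randomized case let the seed $D$ be uniform on $[0,1]^k$. Then $\kappa=\alpha$, and the claim follows since $e^{-cn}\le Cn^{-j}\le C(\beta n)^{-j}$.

In the nonrandomized case we extract $D$ from the second half of the sample. For two disjoint blocks of size $m$ with estimates $\tilde\theta_m$ and $\tilde\theta_m'$ let $\xi=\min\{1,\sqrt m|\tilde\theta_m-\tilde\theta_m'|\}$. As $m\to\infty$, the variance of $\xi$ converges uniformly to that of $\min\{1,\sqrt2|Z_P|\}$, which is bounded away from 0. Fix $m$ such that the variance of $\xi$ is bounded away from 0 as well. Split the second half of the sample into $k$ parts of about equal size, and let $D_i$ be the average of $\xi$ over the consecutive disjoint pairs of blocks in the $i$th part. Then $\Delta(D)\le C/n$. By the Berry--Esseen theorem we may take $\kappa=C(\alpha\sqrt n+n^{-1/2})\le2C/(\beta\sqrt n)$, and \eqref{kappa} yields \eqref{Wbound}.
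\end{proof}

\begin{proof}[Proof of Theorem \ref{main} and Corollary \ref{threshold}]
Given $W$ from Lemma \ref{anchor} and any $\R^k$-valued estimator $U$, define
\begin{equation}\label{T}
T=\Pi\big(W+[U-W]_{2\eps}\big).
\end{equation}
This estimator is well defined and feasible, and $\Delta(T)\le L(\Delta(W)+\Delta(U))$. If both $W$ and $U$ are within $\eps$ of $\theta$, then $T=\Pi(U)$. Since $M$ is bounded, it follows that
\begin{equation}\label{Terror}
|T-\theta|\le C|U-\theta|+C\,{\bf1}\{|W-\theta|>\eps\}.
\end{equation}

For the upper bound in (i) take $U=\bar\theta_n$ and apply Lemma \ref{anchor} with $\beta/C_1$ in place of $\beta$. If the constant $C_1$ is large enough and $\beta\ge C_1n^{-1/2}$, then $\Delta(T)\le\beta$, and \eqref{Terror} gives the bound. For smaller $\beta$ a constant estimator suffices. In the lower bound, the second term comes from Theorem \ref{lower}(i), because $(|T-\theta|-\eps)_+\le C|T-\theta|^p$. The first term is Le Cam's two-point bound, applied with (A) to two points of $M$ at distance $c/\sqrt n$.

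If $T_n$ is efficient of order $p$, then \eqref{UI} implies $n^{p/2}\sup_PP(|T_n-\theta|>\eps/2)\to0$. So Theorem \ref{lower} shows that \eqref{cond1} and \eqref{cond2} are necessary. For sufficiency note that $\beta_n\sqrt n\to\infty$ in both cases. Use \eqref{T} with $U_n$ from Lemma \ref{pilot}(iii) and with $W_n$ from Lemma \ref{anchor} for $\beta_n/C_1$. Then $\Delta(T_n)\le\beta_n$ for large $n$, and $n^{p/2}P(|W_n-\theta|>\eps)\to0$. With probability tending to 1 we have $T_n=\Pi(\tilde\theta_n)=\tilde\theta_n$, which gives \eqref{efficient} uniformly. Finally, \eqref{Terror} gives \eqref{UI}.

The corollary follows because some sequence $\beta_n\to0$ with $\beta_n\sqrt n\to\infty$ satisfies \eqref{cond1} exactly when $p<j$, and \eqref{cond2} exactly when $p<2j$.
\end{proof}

\begin{rem}
For $p\ge j$ the failure is not marginal. By \eqref{lower1} with $\beta=\beta_0$, every feasible estimator that is efficient of order $p$ has $\Delta(T_n)>\beta_0$ for all large $n$.
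\end{rem}

\begin{rem}
Randomization helps because the seed spreads the unavoidable gross errors over a region of $M$ of fixed size. A vector $D$ computed from the data with sensitivity $O(1/n)$ spreads them over distances of order $n^{-1/2}$ only. Theorem \ref{lower}(i) shows that no other use of the data can replace the seed, even if the observations are continuous.
\end{rem}

\begin{rem}
If $M$ is disconnected, a feasible estimator whose sensitivity is less than the smallest gap between the components has all its values in one component. So it cannot even be consistent.
\end{rem}

\section{Examples}\label{E}

\begin{exam}\textbf{Circles and spheres}

Let $S(\theta)=|\theta|^2-1$, so that $j=k-1$. The radial retraction allows every $\eps<1/2$. Since $t^2\ge4\eps(t-\eps)_+$, letting $\eps\uparrow1/2$ in \eqref{lower1} yields
\begin{equation}\label{sphere}
\sup_{|\theta|=1}E_{\theta,G_0}|T-\theta|^2\ge\frac13\min\Big\{1,\frac1{2\beta\sqrt n}\Big\}^{k-1}
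\end{equation}
for every feasible $T$ with $\Delta(T)\le\beta<1/(2\sqrt{2k-1})$, in every regular model. On the circle, an estimator that no single observation can move by more than $1/4$ thus has maximal mean squared error at least $2/(3\sqrt n)$ for $n\ge4$. It loses the parametric rate $1/n$.

For the ${\cal N}(\theta,\mathrm{Id})$ model, (B) holds with $\tilde\theta_n=\bar X_n/|\bar X_n|$. Mean square efficiency with vanishing sensitivity is impossible for $k=2$, even with randomization. For $k=3$ it is possible with randomization but not without. For $k\ge4$ no randomization is needed.

\cite{KS16} also mention the circle with one point removed, which does have a global parametrization. As the risk is continuous in $\theta$, the bound \eqref{sphere} holds for that model too.
\end{exam}

\begin{exam}\textbf{Orthonormal frames}

Let $\theta$ be an $m\times r$ matrix, $r<m$, constrained by $\theta^T\theta=\mathrm{Id}$. Then $M$ is a Stiefel manifold and $j=m-r$ \citep[Section 25]{Steenrod51}. Under (B), mean square efficiency with vanishing sensitivity is possible exactly for $m\ge r+3$, and with randomization exactly for $m\ge r+2$. The case $r=m-1$ amounts to estimation of a rotation, and it is impossible for every $m$. So a high dimension of $M$ does not help. If $r\ge2$ and $m-r$ is odd, then $\pi_j(M)=\mathbb Z/2\mathbb Z$, and the rate \eqref{rate} is set by a class that real homology does not detect.
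\end{exam}

\begin{exam}\textbf{Gaussian copula with known total dependence}

Take the Gaussian copula model with unknown marginals from Example 4.2 of \cite{KS16}, in dimension three, so that $\theta=(\rho_{12},\rho_{13},\rho_{23})$. Suppose that $|\theta|=a$ is known, with $0<a<1/\sqrt2$. All these correlation matrices are positive definite, (A) holds with standard normal marginals, and $j=2$. By Theorem \ref{lower}(i), a feasible estimator with sensitivity $\beta_n\to0$ has maximal mean squared error at least $c\min\{1,1/(n\beta_n^2)\}$, which is of larger order than $1/n$. This applies in particular to estimators based on ranks.
\end{exam}

\section{Conclusion}\label{C}

The information bound under an equality constraint depends on the constraint only through its Jacobian at the true value. Whether a feasible and stable estimator can attain this bound depends on a global invariant, the first $j$ with $\pi_j(M)\ne0$. At sensitivity $\beta\in[1/n,\beta_0]$, errors of fixed size occur with minimax probability of order
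\[
\min\{1,(\beta\sqrt n)^{-j}\}\quad\text{without randomization},\qquad(\beta n)^{-j}\quad\text{with randomization}.
\]
These results concern maximal risk and worst-case sensitivity, so they do not conflict with the efficiency of \eqref{KS}. We have not determined the best constants in \eqref{rate} or the largest admissible $\beta_0$. Our estimators also depend on the order of the observations, and we do not know whether symmetric estimators attain the same rates in every model.

\appendix

\section{Monotonicity of a Min-Max Value}\label{DL}

The next lemma expresses that a $j$-dimensional family cannot get stuck at critical points of index larger than $j$. The critical points may be degenerate.

\begin{lem}\label{deformation}
Let $N$ be a compact smooth submanifold of $\R^m$ without boundary, and let $H:[t_0,t_1]\times\Sj\times N\to\R$ be smooth. Suppose that $\partial_tH(t,s,u)>0$ whenever $u$ is a critical point of $H(t,s,\cdot)$ with index at most $j$. Then
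\[
\omega(t)=\inf\Big\{\max_{s\in\Sj}H(t,s,\sigma(s))\ :\ \sigma:\Sj\to N\text{ continuous}\Big\}
\]
is nondecreasing in $t$.
\end{lem}

\begin{proof}
We may assume $m>j$. Let $\nabla H$ and $\nabla^2H$ be the Riemannian gradient and Hessian in $u$. We view them as a vector in $\R^m$ and as a symmetric $m\times m$ matrix that vanishes on the normal space. Let $e\ge0$ be the negative part of the $(j+1)$th smallest eigenvalue of $\nabla^2H$. It is a Lipschitz function of $(t,s,u)$. By hypothesis $\partial_tH>0$ wherever $\nabla H=0$ and $e=0$. By compactness there are $A,a>0$ such that everywhere
\begin{equation}\label{positive}
\partial_tH+A\left(|\nabla H|^2+\tfrac14e^3\right)\ge a.
\end{equation}

Fix $t>t_0$, a small $\delta\in(0,t-t_0]$, and a smooth map $\sigma:\Sj\to N$. Evaluate all quantities at $(t,s,\sigma(s))$. Let $J(s)$ be the orthogonal projection onto the tangent space of $N$ at $\sigma(s)$, and let $B(s)$ be the positive part of the symmetric matrix $-\nabla^2H-\frac12eJ$. Then $B$ is Lipschitz in $s$. On the open set $O=\{s:e>0\}$ it has rank at least $j+1$.

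The set of $z\in\R^m$ such that $B(s)(z-\nabla H)=0$ for some $s\in O$ is a Lebesgue null set. To see this, note that near any point of $O$ a fixed $(j+1)\times(j+1)$ submatrix of $B(s)$ is invertible. There the equation expresses $j+1$ coordinates of $z$ as a locally Lipschitz function of $s$ and the other $m-j-1$ coordinates, that is, of $m-1$ variables. Countably many such neighborhoods cover $O$.

Choose $z$ outside this null set with $|z|\le\delta$, and define on $O$ the continuous unit tangent vector
\[
v(s)=\frac{B(s)(z-\nabla H)}{|B(s)(z-\nabla H)|}.
\]
Since $B$ is positive semidefinite and $v$ lies in its range, we have
\begin{equation}\label{v}
v^T\nabla H\le v^Tz\le\delta,\qquad v^T\nabla^2H\,v\le-\tfrac12e.
\end{equation}
The vector $ev$, extended by 0 outside $O$, is continuous on $\Sj$. With $\exp$ the exponential map of $N$, put
\[
y(s)=-A\delta\,\nabla H+\sqrt{A\delta}\;e\,v,\qquad\sigma'(s)=\exp_{\sigma(s)}y(s).
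\]
Then $\sigma'$ is continuous and $|y|\le C\sqrt\delta$. Taylor's formula, \eqref{v} and \eqref{positive} give
\begin{align*}
H(t-\delta,s,\sigma'(s))-H(t,s,\sigma(s))
&\le-\delta\,\partial_tH+y^T\nabla H+\tfrac12y^T\nabla^2H\,y+C\delta^{3/2}\\
&\le-\delta\left(\partial_tH+A|\nabla H|^2+\tfrac14Ae^3\right)+C\delta^{3/2}\\
&\le-a\delta+C\delta^{3/2}.
\end{align*}
Here $C$ depends on $H$ and $N$, but not on $t$, $s$ or $\sigma$. Smooth maps are uniformly dense among the continuous maps $\Sj\to N$. Hence $\omega(t-\delta)\le\omega(t)$ for all $\delta$ below a threshold that does not depend on $t$, and the lemma follows.
\end{proof}

\end{document}
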